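\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\aest}{\mathbf A}
\newcommand{\best}{\mathbf B}
\newcommand{\sdj}{\mathrm{SD}(\vee)}
\newcommand{\sdm}{\mathrm{SD}(\wedge)}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title{$\sdj$ has bounded width on instances of finite diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that an idempotent variety is congruence join-semidistributive if and only if every $(2,3)$-minimal constraint instance of finite diameter over its algebras has a solution. The algebras may have any cardinality. In congruence $n$-permutable varieties the diameter is always finite, so for idempotent varieties of this kind the Larose--Z\'adori criterion holds with no finiteness assumption. The proof also shows that every congruence join-semidistributive variety, locally finite or not, has weak near-unanimity terms of all arities at least three.
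\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem has bounded width if every instance that passes a fixed local consistency test has a solution. Feder and Vardi \cite{FV} asked which finite templates have this property, and the algebraic approach \cite{BJK} turned their question into one about identities. Larose and Z\'adori \cite{LZ} conjectured that a finite idempotent algebra has bounded width exactly when it generates a congruence meet-semidistributive variety, an $\sdm$ variety for short. Kiss and Valeriote \cite{KV} confirmed this for CD(3), and Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} for CD(4). Barto and Kozik then settled the congruence distributive case \cite{BKcd} and the whole conjecture \cite{BK}; see also Bulatov \cite{Bul}. Barto \cite{Barto} showed that $(2,3)$-minimality is always enough.

The hypotheses of these theorems are identities, but the proofs need finite algebras. The argument of \cite{CDMM} is typical. It iterates terms until they become retractions, passes to minimal ideals and simple quotients, and shrinks the domains until they are singletons. The Mal'cev conditions found along the way, such as the weak near-unanimity terms of \cite{MM} and \cite{KKVW}, were likewise obtained for locally finite varieties. One would like to know how much of this theory is due to the identities alone.

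Not all of it is. Over the infinite semilattice $(\mathbb Q,\min)$ there are problems without bounded width \cite{BKara}, and there are $\sdm$ varieties without a Siggers term (see \cite{Kazda} and \cite[Section 4]{Oloop}). On the positive side, the classical argument for near-unanimity terms works on infinite domains \cite{FV,BD}. Nagy, Pinsker and Wrona \cite{NPW} derived bounded width from quasi J\'onsson operations for first-order expansions of certain homogeneous structures of finite duality. Ol\v s\'ak \cite{Oloop} proved a loop lemma, which is a statement about one binary constraint on one variable, for every variety with a nontrivial congruence identity.

In this paper we replace finiteness of the algebras by a much weaker condition on the instance, \emph{finite diameter}: values that are connected through a set of variables are connected through that set by paths of bounded length. We determine exactly which idempotent varieties make local consistency sufficient for such instances. The dividing line moves from meet-semidistributivity to \emph{join}-semidistributivity, $\sdj$. Every congruence distributive variety is $\sdj$, so the theorem contains the bounded width results of \cite{KV,CDMM,BKcd}. It applies to $\omega$-categorical templates with idempotent $\sdj$ polymorphisms, and to all $(2,3)$-minimal instances over $n$-permutable $\sdm$ varieties. The proof also gives the terms of \cite{KKVW} in every $\sdj$ variety. As far as we know, the existence of a ternary weak near-unanimity term has not appeared in the literature even for arbitrary congruence distributive varieties. We do not settle whether the diameter condition can be dropped for all $\sdj$ varieties, and we do not treat the non-idempotent operations of \cite{NPW}.

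Several ideas in the proof have earlier sources. Subuniverses closed under moves by a binary term are the ideals of \cite{KV,CDMM}, and Ol\v s\'ak \cite{Osd} computes with sums and products of binary terms much as we do. Patterns, Prague instances, and the plan of linking an instance from the coarsest level downwards come from \cite{BK,Barto}. The loop lemma of \cite{Oloop} is used as a black box. Minimal ideals are not available to us. In their place we use a nilpotence argument which repairs solutions on trees, and a descent from instances of large girth.

\section{Preliminaries}

\subsection{Instances and local consistency}

A \emph{shape} consists of a finite set of variables and a finite set of constraints. Each constraint $c$ has a \emph{scope} $(v_1,\dots,v_m)$, a nonempty tuple of variables in which repetitions are allowed. An \emph{instance} $P$ of this shape assigns a set $P_v$ to each variable and a relation $P_c\subseteq P_{v_1}\times\dots\times P_{v_m}$ to each constraint. We regard the sets $P_v$ as disjoint and call their elements \emph{values}. They may be infinite. A \emph{solution} is a choice of $s(v)\in P_v$ such that $(s(v_1),\dots,s(v_m))\in P_c$ for every $c$.

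Instances of one shape are many-sorted relational structures, so we can speak of homomorphisms and of (not necessarily induced) subinstances. An instance is \emph{subdirect} if every $P_v$ is nonempty and every $P_c$ projects onto each factor. It is \emph{over} a variety $\V$ if every $P_v$ is an algebra in $\V$ and every $P_c$ is a subuniverse. We use the same letter for an algebra and its universe.

\begin{definition}
A subdirect instance without repetitions in its scopes is \emph{$(k,l)$-minimal} if every set of at most $l$ variables lies in some scope, and any two constraints have the same projection onto any set of at most $k$ common variables.

Let $P$ be $(2,3)$-minimal. Two values of distinct variables $u,v$ are \emph{adjacent} if they form a pair in the common projection onto $u,v$. For a set $X$ of variables let $P[X]$ be the resulting graph on $\bigcup_{v\in X}P_v$. We say that $P$ has \emph{finite diameter} if there is an integer $d$ such that every connected component of every $P[X]$ has diameter at most $d$.
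\end{definition}

For relational structures $\aest$ and $\best$, a \emph{$(2,k)$-strategy} is a nonempty set of partial homomorphisms from $\aest$ to $\best$, with domains of size at most $k$, which is closed under restriction and has the following property: every member defined on at most two points extends to a member defined on any given superset of size at most $k$. The structure $\best$ has \emph{width $(2,k)$} if every finite $\aest$ with such a strategy has a homomorphism to $\best$.

The proof works with a more flexible kind of consistency. If $c$ has scope $(v_1,\dots,v_m)$ and $i\ne j$, then $(c,i,j)$ is a \emph{step} from $v_i$ to $v_j$, and $(c,j,i)$ is its \emph{reverse}. A \emph{pattern} $p$ is a sequence of steps, each starting at the variable where the previous one ends. We write $P_p$ for the relational product of the corresponding projections $\pr_{ij}P_c$. The empty pattern gives equality.

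The \emph{support} of a nonempty pattern is the set of its steps and their reverses. For a support $W$ let $V(W)$ be the set of variables met by its steps. Two values of variables in $V(W)$ are \emph{$W$-connected} if they are related by $P_p$ for some pattern $p$ with steps in $W$. The instance is \emph{$W$-linked} if any two such values are $W$-connected. A pattern is \emph{$(W,D)$-rich} if it is a concatenation of $D$ patterns, each with support exactly $W$.

\begin{definition}
Let $D\geq1$. A subdirect instance $P$ is \emph{$D$-Prague} if $(a,b)\in P_p$ whenever $p$ is a $(W,D)$-rich pattern from $u$ to $v$ and the values $a\in P_u$, $b\in P_v$ are $W$-connected.
\end{definition}

This is a uniform version of the Prague instances of \cite{BK,Barto}.

\subsection{Congruence join-semidistributive varieties}

A variety is $\sdj$ if its congruence lattices satisfy
\[
\alpha\vee\beta=\alpha\vee\gamma\ \Longrightarrow\ \alpha\vee\beta=\alpha\vee(\beta\wedge\gamma),
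\]
and $\sdm$ if they satisfy the dual implication. It is \emph{idempotent} if it satisfies $f(x,\dots,x)\approx x$ for every operation $f$. We rely on the following two facts, neither of which assumes local finiteness.

\begin{fact}[{Kearnes and Kiss \cite[Chapters 7 and 8]{KK}}]\label{f:KK}
The following are equivalent for a variety $\V$.
\begin{enumerate}
\item $\V$ is $\sdj$.
\item $\V$ is $\sdm$ and satisfies a nontrivial congruence identity.
\item $\V$ satisfies an idempotent Mal'cev condition that fails in semilattices and in every nontrivial variety of modules.
\item $\V$ has ternary terms $d_0,\dots,d_n$ with $d_0(x,y,z)\approx x$, $d_n(x,y,z)\approx z$ and
\[
\begin{array}{ll}
d_i(x,y,y)\approx d_{i+1}(x,y,y),\quad d_i(x,y,x)\approx d_{i+1}(x,y,x)&\text{for even }i<n,\\
d_i(x,x,y)\approx d_{i+1}(x,x,y)&\text{for odd }i<n.
\end{array}
\]
\end{enumerate}
Moreover, $\V$ is $\sdm$ if and only if it satisfies an idempotent Mal'cev condition that fails in every nontrivial variety of modules, and every congruence $n$-permutable variety satisfies a nontrivial congruence identity.
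\end{fact}

The terms in (4) go back to \cite{HM}. They are idempotent, so the idempotent reducts of the members of an $\sdj$ variety again generate an $\sdj$ variety.

\begin{fact}[{Ol\v s\'ak \cite[Theorems 1.5 and 4.2]{Oloop}}]\label{f:loop}
Let $B$ be an algebra in a variety with a nontrivial congruence identity, and let $G\leq B^2$. If some strongly connected component of the digraph $G$ contains closed directed walks of coprime lengths, then $G$ has a loop.
\end{fact}

\section{Main Theorem}

\begin{theorem}\label{t:main}
The following are equivalent for an idempotent variety $\V$.
\begin{enumerate}
\item $\V$ is $\sdj$.
\item Every $(2,3)$-minimal instance of finite diameter over $\V$ has a solution.
\item For some $k\geq 3$, every $(k,k)$-minimal instance of finite diameter over $\V$ has a solution.
\end{enumerate}
\end{theorem}

We derive it from the next statement, in which the consistent instance $M$ need not carry any operations.

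\begin{theorem}\label{t:prague}
Let $P$ be an instance over an idempotent $\sdj$ variety. If, for some $D$, there is a $D$-Prague instance $M$ with a homomorphism to $P$, then $P$ has a solution.
\end{theorem}

For $n$-permutable varieties no hypothesis on the diameter is needed, and we obtain the Larose--Z\'adori criterion for algebras of every cardinality.

\begin{corollary}\label{c:perm}
Let $\V$ be an idempotent congruence $n$-permutable variety. Every $(2,3)$-minimal instance over $\V$ has a solution if and only if $\V$ is $\sdm$.
\end{corollary}

\begin{corollary}\label{c:width}
Let $k\geq3$, and let $\best$ be a structure whose relations have arity at most $k$ and are invariant under an algebra in an idempotent $\sdj$ variety $\V$.
\begin{enumerate}
\item If $\best$ is $\omega$-categorical, or if $\V$ is congruence $n$-permutable for some $n$, then $\best$ has width $(2,k)$.
\item In all cases, if $\aest$ is finite and there is a finite $(2,k)$-strategy from $\aest$ to $\best$, then $\aest$ has a homomorphism to $\best$.
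\end{enumerate}
\end{corollary}

Applied to free algebras, Theorem \ref{t:prague} produces terms.

\begin{corollary}\label{c:wnu}
For every $N\geq3$, every $\sdj$ variety has idempotent terms $g,w_3,\dots,w_N$, with $g$ binary and $w_n$ of arity $n$, such that
\[
w_n(y,x,\dots,x)\approx w_n(x,y,x,\dots,x)\approx\dots\approx w_n(x,\dots,x,y)\approx g(x,y)
\]
for $3\leq n\leq N$. A variety is $\sdj$ if and only if it satisfies a nontrivial congruence identity and has such terms for $N=4$. It is congruence distributive if and only if it is congruence modular and has such terms for $N=4$.
\end{corollary}

Section \ref{s:rel} treats one constraint on one variable. Section \ref{s:proof} reduces everything else to that case.

\section{The structure of mixing relations}\label{s:rel}

Throughout this section $\V$ is an idempotent $\sdj$ variety.

\begin{definition}
Let $Y$ be a nonempty set. A subdirect relation $H\subseteq Y^m$ is \emph{mixing} if there is an $L\geq1$ such that every relational product of $L$ relations of the form $\pr_{ij}H$, $i\neq j$, equals $Y^2$. The pair $i,j$ may vary from factor to factor.
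\end{definition}

\begin{proposition}\label{p:mix}
If $Y\in\V$ and $H\leq Y^m$ is mixing, then $H$ contains a constant tuple.
\end{proposition}

We first put the identities of $\V$ in a convenient form. Binary terms, taken modulo $\V$, form a monoid under the product
\[
(gh)(x,y)=g(x,h(x,y)).
\]
Its identity element is $y$ and its zero is $x$. The \emph{minors} of a ternary term $t$ are, in this order,
\[
t(x,y,x),\qquad t(x,x,y),\qquad t(x,y,y).
\]
It helps to think of the third minor as a sum of the first two. Call a set $\N$ of binary terms \emph{closed} if it contains $x$, is stable under multiplication on either side by arbitrary binary terms, and contains all three minors of a ternary term whenever it contains two of them.

\begin{lemma}\label{l:closed}
Every closed set contains $y$.
\end{lemma}

\begin{proof}
Otherwise Zorn's lemma gives a closed set $\N$ that is maximal among those omitting $y$. The term $t_i(x,y,z)=d_i(y,z,x)$ has minors $d_i(y,x,x)$, $d_i(x,y,x)$ and $d_i(y,y,x)$. The third minor is $y$ for $i=0$ and $x$ for $i=n$. In passing from $t_i$ to $t_{i+1}$, either the third minor is unchanged or the first two are. Hence there are terms $t$ and $t'$, with minors $a,b,c$ and $a,b,c'$, such that $c\in\N$ and $c'\notin\N$. We have $a\notin\N$, since otherwise $b\in\N$ and then $c'\in\N$.

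Let $h$ be a binary term and put $e=t(x,(hc')(x,y),(hc)(x,y))$. The term
\[
t\bigl(x,\ h(x,t'(x,y,z)),\ h(x,t(x,y,z))\bigr)
\]
has minors $cha$, $chb$ and $e$, so $e\in\N$. The term
\[
t\bigl(x,\ (hc')(x,y),\ (hc)(x,z)\bigr)
\]
has minors $ahc'$, $bhc$ and $e$, so $ahc'\in\N$.

Thus the set $\N'=\{f: ahf\in\N\text{ for all }h\}$ contains $\N$ and $c'$. It omits $y$ because $a\notin\N$. It is stable under multiplication on both sides. Finally, for a ternary term $s$, the minors of $(ah)(x,s(x,y,z))$ are those of $s$ multiplied on the left by $ah$. So $\N'$ is closed, contrary to the maximality of $\N$.
\end{proof}

\subsection{Repairing solutions on trees}

Fix $Y\in\V$ and a mixing relation $H\leq Y^m$ with constant $L$. Proposition \ref{p:mix} is trivial for $m=1$, so let $m\geq2$.

A \emph{network} is a set of vertices together with a set of $m$-tuples of vertices, called \emph{edges}, such that for each $i$ every vertex is the $i$th entry of at most one edge. A map from the vertices to $Y$ \emph{satisfies} an edge if it sends the edge into $H$. It is a \emph{solution} if it satisfies all edges. The solutions of a network $X$ form a subuniverse $\Sol(X)$ of a power of $Y$. The \emph{incidence graph} is the bipartite multigraph in which an arc $(e,i)$ joins each edge $e$ to its $i$th entry. The \emph{girth} of a network is the girth of this graph. The \emph{distance} between two vertices is half their distance in this graph.

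A \emph{tree} is a possibly infinite network $T$ whose incidence graph is a tree, with a vertex $\rho$ chosen as its root. The \emph{depth} of a vertex is its distance from $\rho$. There are at most $m^{2n}$ vertices of depth $n$. We write $T_v$ for the subtree with root $v$ formed by $v$ and its descendants. For $w\in\Sol(T)$ put
\[
Z_w(v)=\{p(v): p\in\Sol(T_v)\text{ differs from $w$ at finitely many vertices}\}.
\]
By idempotence this is a subuniverse of $Y$, and it contains $w(v)$. Our aim is to show that it is all of $Y$.

\begin{observation}\label{o:tree}
Let $T$ be a tree, $w\in\Sol(T)$ and $e\in Y$.
\begin{enumerate}
\item Some solution of $T$ has value $e$ at the root.
\item If $r\geq1$ and $S$ is a set of at most $r$ vertices of depth $rL$, then some solution has value $e$ at the root and agrees with $w$ on $S$.
\item If $p\in\Sol(T)$ and $p(v)\in Z_w(v)$ for all $v$ of some fixed depth, then $p(\rho)\in Z_w(\rho)$.
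\end{enumerate}
\end{observation}

\begin{proof}
Item (1) holds because $H$ is subdirect, and (3) follows by pasting solutions together. For (2), suppose that $S$ is nonempty and count the vertices of each depth on the paths from $\rho$ to $S$. The count is nondecreasing and lies between $1$ and $r$. So for some $i<r$ it is the same at depths $iL$ and $(i+1)L$, and the paths do not branch between these depths. Extend $e$ arbitrarily to depth $iL$. Since $H$ is mixing, we can continue along each path so as to meet $w$ at depth $(i+1)L$. Copy $w$ below the meeting points, and use (1) on the remaining subtrees.
\end{proof}

Let $F$ be the free algebra of $\V$ on $x,y_1,y_2,\dots$. An \emph{ideal} is a subuniverse of $F$ that contains $x$ and is stable under all endomorphisms fixing $x$. If $C$ is an algebra in $\V$ and $o\in C$, put
\[
I(o,C)=\{f(o,\bar c): f(x,\bar y)\in I,\ \bar c\text{ a tuple from }C\}.
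\]
Since variables can be renamed apart, this is a subuniverse of $C$ containing $o$. The \emph{product} of two ideals is the ideal $IJ=I(x,J)$, and $(IJ)(o,C)=I(o,J(o,C))$. The product is associative and monotone, with identity element $F$. For a binary term $g$, let $(g)$ be the ideal generated by $g(x,y_1)$. Then $(g)(o,C)$ is the subuniverse generated by the elements $g(o,c)$, $c\in C$.

Let $f(x,\bar y_1,\dots,\bar y_r)$ be a term whose variables other than $x$ are divided into $r$ disjoint blocks. Its \emph{$i$th part} is obtained by substituting $x$ for the variables of all blocks except $\bar y_i$. The \emph{sum} $I_1+\dots+I_r$ consists of the elements $f(x,\bar u_1,\dots,\bar u_r)$, where the $\bar u_i$ are tuples from $F$ and the $i$th part of $f$ lies in $I_i$ for every $i$. The sum is an ideal containing each $I_i$, and
\begin{equation}\label{e:dist}
\Bigl(\sum_i I_i\Bigr)\Bigl(\sum_j J_j\Bigr)\subseteq\sum_{i,j}I_iJ_j .
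\end{equation}
To see this, substitute for each variable in the $i$th block of $f$ a term in $x$ and fresh variables whose $j$th part lies in $J_j$ for all $j$. Put the $j$th block of that term into the block numbered $(i,j)$. By idempotence, the $(i,j)$th part of the composite lies in $I_iJ_j$.

\begin{definition}
An ideal $I$ is \emph{small} if $I(w(\rho),Y)\subseteq Z_w(\rho)$ for every tree and every solution $w$ of it. It is \emph{nil} if some power $I^n$, $n\geq1$, is small.
\end{definition}

Both properties pass to smaller ideals, and $(x)=\{x\}$ is small. The induction in the next proof is modelled on the near-unanimity argument of Baker and Pixley \cite{BP}.

\begin{lemma}\label{l:sum}
A sum of finitely many nil ideals is nil.
\end{lemma}

\begin{proof}
Let $J=I_1+\dots+I_r$, and suppose first that every $I_i$ is small. Fix a tree $T$ and $w\in\Sol(T)$. Below, $f(x,\bar y_1,\dots,\bar y_r)$ denotes a term whose $i$th part lies in $I_i$ for all $i$. We claim that, for every vertex $v$,
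\begin{equation}\label{e:abs}
f(w(v),\bar a_1,\dots,\bar a_r)\in Z_w(v)\quad\text{if all but one of the tuples $\bar a_j$ lie in }Z_w(v).
\end{equation}
Let $\bar a_i$ be the exceptional tuple. Extend every entry of every $\bar a_j$ to a solution of $T_v$, choosing for $j\neq i$ solutions that differ from $w$ at finitely many vertices. Apply $f$ to $w$ and these solutions. At each sufficiently deep vertex $u$, the result has its value in $I_i(w(u),Y)\subseteq Z_w(u)$. So \eqref{e:abs} follows from Observation \ref{o:tree}(3).

Let $\Lambda$ be the set of vertices of depth $rL$. Its size is at most $K=m^{2rL}$. Let $E_k$ consist of those $e\in Y$ such that, for every $S\subseteq\Lambda$ with $|S|\leq k$, some solution $p$ has $p(\rho)=e$ and $p(v)\in Z_w(v)$ for all $v\in S$. This is a subuniverse containing $w(\rho)$. By Observation \ref{o:tree}, $E_r=Y$ and $E_{r+K}\subseteq Z_w(\rho)$.

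We show that $J(w(\rho),E_k)\subseteq E_{k+1}$ for $k\geq r$. An element of the left side has the form $f(w(\rho),\bar a_1,\dots,\bar a_r)$ with all entries in $E_k$. It lies in $E_k$, so only sets $S$ of size $k+1$ need attention. Choose distinct $v_1,\dots,v_r\in S$. Extend $\bar a_i$ to a tuple $\bar p_i$ of solutions whose values lie in $Z_w(v)$ for all $v\in S\setminus\{v_i\}$. By \eqref{e:abs}, the solution $f(w,\bar p_1,\dots,\bar p_r)$ has its value in $Z_w(v)$ for every $v\in S$, as required. It follows that $J^K(w(\rho),Y)\subseteq Z_w(\rho)$. As $K$ does not depend on $T$ or $w$, the ideal $J^K$ is small.

Now suppose only that every $I_i^n$ is small. By \eqref{e:dist}, $J^{rn}$ is contained in the sum of all products of $rn$ factors taken from $I_1,\dots,I_r$. In each product some $I_i$ occurs at least $n$ times, so the product is contained in $I_i^n$ and is small. By the first part $J^{rn}$ is nil, and hence so is $J$.
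\end{proof}

\begin{lemma}\label{l:diff}
Let $t$ be a ternary term with minors $a,b,c$. If $(b)$ and $(c)$ are nil, then so is $(a)$.
\end{lemma}

\begin{proof}
Put $J_0=(c)$ and $J_{k+1}=J_k+(b)$. These ideals are nil by Lemma \ref{l:sum}.

\smallskip\noindent\emph{Claim.} Let $I$ be an ideal, $T$ a tree, $w\in\Sol(T)$, and $S$ a set of at most $k$ vertices of depth $L$. For every $u\in((a)^kI)(w(\rho),Y)$ there is $p\in I(w,\Sol(T))$ such that $p(\rho)=u$ and $p(v)\in(J_kI)(w(v),Y)$ for all $v\in S$.

\smallskip
If $S$ is empty, write $u=f(w(\rho),\bar e)$ with $f\in I$ and extend the entries of $\bar e$ to solutions. This covers $k=0$, and we continue by induction on $k$. Let $v_0\in S$. The elements $u$ for which a suitable $p$ exists form a subuniverse. We may therefore assume that $u=a(w(\rho),u')$ with $u'\in((a)^{k-1}I)(w(\rho),Y)$.

Let $p'=f(w,\bar z)$, with $f\in I$, be the solution given by the induction hypothesis for $u'$ and $S\setminus\{v_0\}$. By Observation \ref{o:tree}(2) there is a tuple $\bar z'$ of solutions, all with value $w(\rho)$ at the root, such that $\bar z'(v_0)=\bar z(v_0)$. Put
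\[
q=f(w,\bar z'),\qquad p=t(w,p',q).
\]
Both lie in $I(w,\Sol(T))$. Since $q(\rho)=w(\rho)$, we have $p(\rho)=u$. Since $q(v_0)=p'(v_0)$, we have $p(v_0)=c(w(v_0),p'(v_0))\in((c)I)(w(v_0),Y)$, and $(c)\subseteq J_k$.

At any other $v\in S$ we can write $p'(v)=j(w(v),\bar e)$, where $j\in J_{k-1}$ and $\bar e$ is a tuple from $I(w(v),Y)$. The element $q(v)$ also lies in $I(w(v),Y)$. The term $t(x,j(x,\bar y),z)$, with blocks $\bar y$ and $z$, has its parts in $J_{k-1}$ and $(b)$. Hence $p(v)\in(J_kI)(w(v),Y)$, and the claim is proved.

Let $K=m^{2L}$ and $J=J_K$. We show that, for every ideal $I$ and every $i\geq0$,
\begin{equation}\label{e:trade}
\text{if $J^{i+1}I$ is small, then $J^i(a)^KI$ is small.}
\end{equation}
An element of $(J^i(a)^KI)(w(\rho),Y)$ has the form $f(w(\rho),\bar u)$ with $f\in J^i$ and $\bar u$ from $((a)^KI)(w(\rho),Y)$. Apply the claim to each entry of $\bar u$, with $S$ the set of all vertices of depth $L$, to obtain solutions $\bar p$. At every $v\in S$ the solution $f(w,\bar p)$ has its value in $(J^{i+1}I)(w(v),Y)\subseteq Z_w(v)$. So \eqref{e:trade} follows from Observation \ref{o:tree}(3).

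Some $J^n$ is small, and $n$ applications of \eqref{e:trade} show that $(a)^{Kn}$ is small.
\end{proof}

\begin{lemma}\label{l:repair}
There is an $R\geq1$ such that, for every tree $T$, every $w\in\Sol(T)$ and every $e\in Y$, some solution has value $e$ at the root and agrees with $w$ at all vertices of depth at least $R$.
\end{lemma}

\begin{proof}
Let $\N$ be the set of binary terms $g$ for which $(g)$ is nil. It contains $x$. It is stable under multiplication, because $(gh)$ and $(hg)$ are contained in $(g)$. Let $t$ have minors $a,b,c$. If $a,b\in\N$, then $c\in\N$ by Lemma \ref{l:sum}, since $(c)\subseteq(a)+(b)$. The other two cases follow from Lemma \ref{l:diff}, applied to $t(x,y,z)$ and to $t(x,z,y)$. So $\N$ is closed, and $(y)=F$ is nil by Lemma \ref{l:closed}. Every power of $F$ is $F$. Hence $Z_w(\rho)=Y$ for all trees and all solutions.

It remains to bound the depth. Let $T_\infty$ be the tree in which every vertex occurs in each of the $m$ positions. Every tree embeds in $T_\infty$ with the root preserved, and its solutions extend to $T_\infty$. So it is enough to treat $T_\infty$. Let $\Omega=\Sol(T_\infty)\times Y$. The relation induced coordinatewise by $H$ on the algebra $Y^\Omega$ is mixing, so the previous paragraph applies to it. Take the solution whose $(w,e)$-coordinate is $w$ and the root value whose $(w,e)$-coordinate is $e$. This value is attained by changing the solution at finitely many vertices. Any $R\geq1$ larger than their depths will do.
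\end{proof}

\subsection{Descending from large girth}

For a set $S$ of vertices, let $N_r(S)$ be the set of vertices at distance at most $r$ from $S$. A map from the vertices to $Y$ is \emph{$r$-good around $S$} if it satisfies every edge with an entry in $N_r(S)$. Consider the following statement.

\begin{quote}
$\Ext(g,r)$: if $X$ is a finite network of girth at least $g$ and $w$ is $r$-good around $S$, then some solution of $X$ agrees with $w$ on $S$.
\end{quote}

\begin{lemma}\label{l:girth}
$\Ext(4R+4,R)$ holds.
\end{lemma}

\begin{proof}
Let $e=(v_1,\dots,v_m)$ be an edge that $w$ does not satisfy. Then no $v_i$ lies in $N_R(S)$. Let $X'$ be the network formed by the satisfied edges. Let $T_i$ consist of $v_i$ and those edges of $X'$ that have an entry at distance less than $R$ from $v_i$ in $X'$, together with their entries. In the incidence graph all of this lies within distance $2R+1$ of $e$. By the assumption on the girth, the $T_i$ are disjoint trees with roots $v_i$.

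Choose $(h_1,\dots,h_m)\in H$. By Lemma \ref{l:repair} we can change $w$ at vertices of $T_i$ of depth less than $R$ so that it remains a solution of $T_i$ and takes the value $h_i$ at $v_i$. The changed vertices lie outside $S$, and every edge of $X'$ containing one of them belongs to its tree. The new map therefore satisfies $e$ and all edges of $X'$, and agrees with $w$ on $S$. Repeat until every edge is satisfied.
\end{proof}

\begin{lemma}\label{l:descent}
$\Ext(g+1,r)$ implies $\Ext(g,2r+1)$.
\end{lemma}

\begin{proof}
Let $X$ be a finite network of girth at least $g$, and let $w$ be $(2r+1)$-good around $S$. We may assume that $X$ has an edge. Label the arcs of the incidence graph by distinct powers of two, $\delta(e,i)$, and let $\Delta$ be the sum of the labels. For $C=\mathbb Z$, or $C=\mathbb Z_n$ with $n>\Delta$, define a covering network $X_C$. Its vertices are the pairs $(v,k)$ with $k\in C$, and we say that $(v,k)$ lies \emph{over} $v$ and in \emph{layer} $k$. For each edge $e=(v_1,\dots,v_m)$ and each $k\in C$ it has the edge
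\[
e^k=\bigl((v_1,k+\delta(e,1)),\dots,(v_m,k+\delta(e,m))\bigr).
\]
A cycle in the incidence graph of $X_C$ projects to a closed walk without backtracking whose signed sum of labels vanishes in $C$. This walk contains a cycle. It is not itself a cycle, because a signed sum of distinct labels is nonzero and has absolute value at most $\Delta$. So $X_C$ has girth at least $g+1$.

We also write $w$ for the map $(v,k)\mapsto w(v)$. It is $r$-good around the set of vertices over $S^+=N_{r+1}(S)$. Apply $\Ext(g+1,r)$ with $C=\mathbb Z_{\Delta+1}$ and $C=\mathbb Z_{\Delta+2}$. This gives solutions $f$ and $f'$ of $X_{\mathbb Z}$, with periods $\Delta+1$ and $\Delta+2$, which agree with $w$ over $S^+$.

Let $B$ be the algebra of all maps from layers $0,\dots,\Delta-1$ to $Y$. By translation, a map on any $\Delta$ consecutive layers is an element of $B$. Consider the maps $u$ on layers $0,\dots,\Delta$ that satisfy all edges $e^0$ and agree with $w$ over $S$. Let $G\subseteq B^2$ consist of the pairs formed by the first $\Delta$ layers and the last $\Delta$ layers of such a map. By idempotence $G$ is a subuniverse. If $u$ gives a loop of $G$, then $u(v,k)$ does not depend on $k$, and $u$ defines a solution of $X$ that agrees with $w$ on $S$.

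The solutions $f$ and $f'$ trace closed walks in $G$ of lengths $\Delta+1$ and $\Delta+2$. By Facts \ref{f:KK} and \ref{f:loop}, it suffices to show that each of these walks can be reached from the other.

Let $n=(r+3)\Delta$, and let $X^*$ be the finite network induced by $X_{\mathbb Z}$ on layers $-n,\dots,n$. Let $S^*$ consist of its first $\Delta$ layers, its last $\Delta$ layers, and its vertices over $S$. Let $w^*$ equal $f$ on the negative layers and $f'$ on the others. Consider an edge with an entry in $N_r(S^*)$. If that entry is within distance $r$ of a vertex over $S$, the edge lies over $S^+$, where $w^*=f$. Otherwise the entry is within distance $r$ of the first or last $\Delta$ layers. The layers of two entries of one edge differ by at most $\Delta$, so in this case the edge lies entirely in negative layers or entirely in positive layers. In all cases $w^*$ satisfies it.

Thus $w^*$ is $r$-good around $S^*$, and $\Ext(g+1,r)$ gives a solution of $X^*$ that agrees with $w^*$ on $S^*$. This solution traces a directed walk in $G$ from the closed walk of $f$ to that of $f'$. Exchanging $f$ and $f'$ gives a walk back.
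\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mix}]
By Lemmas \ref{l:girth} and \ref{l:descent}, $\Ext(2,r)$ holds for some $r$. Apply it with $S=\emptyset$ to the network with one vertex $v$ and one edge $(v,\dots,v)$.
\end{proof}

We shall use the proposition for relations on sets without operations.

\begin{lemma}\label{l:term}
Let $H\subseteq Y^m$ be a mixing relation on a set $Y$. There are a term $t$ and tuples $h_1,\dots,h_k\in H$ such that, when the elements of $Y$ are read as variables, $\V$ satisfies
\[
t(h_1(i),\dots,h_k(i))\approx t(h_1(j),\dots,h_k(j))\qquad(1\leq i,j\leq m).
\]
\end{lemma}

\begin{proof}
Let $F_Y$ be the free algebra of $\V$ on $Y$. By idempotence, $Y^2$ generates $F_Y^2$. Hence the subuniverse of $F_Y^m$ generated by $H$ is mixing, and it contains a constant tuple.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

We begin with two combinatorial lemmas. The first is the usual passage from minimal instances to Prague instances \cite{Barto}, with the lengths recorded.

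\begin{lemma}\label{l:steer}
Let $P$ be $(2,3)$-minimal and let $p$ be a $(W,D)$-rich pattern from $u$ to $v$. If $a\in P_u$ and $b\in P_v$ are at distance at most $D$ in $P[V(W)]$, then $(a,b)\in P_p$. In particular, if $P$ has finite diameter then it is $D$-Prague for some $D$.
\end{lemma}

\begin{proof}
Suppose first that $a$ is equal or adjacent to $b$, and let $q$ be any pattern from $u$ to $v$. We can follow $q$ from $a$ through values that are equal or adjacent to $b$. At a step into $v$, choose $b$. At a step out of $v$, choose any neighbour of $b$. At any other step, use a constraint whose scope contains $v$ and both ends of the step. Hence $(a,b)\in P_q$.

Now let $a=b_0,b_1,\dots,b_n=b$ be a path in $P[V(W)]$ with $1\leq n\leq D$. Each of the $D$ pieces of $p$ visits all of $V(W)$. So $p$ can be cut into $n$ patterns, the $i$th of which ends at the variable of $b_i$. Apply the first paragraph to each of them.
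\end{proof}

\begin{lemma}\label{l:rich}
For every shape and every $D$ there is an $L$ with the following property. In any concatenation $p_1\cdots p_L$ of nonempty patterns, some segment $p_i\cdots p_j$ is $(W,D)$-rich, where $W$ is the support of that segment.
\end{lemma}

\begin{proof}
We show by induction on $s$ that $D^s$ patterns suffice if their concatenation has a support of size at most $s$. This is vacuous for $s=0$. For $s>0$, divide the patterns into $D$ runs of $D^{s-1}$ each. If every run has the support of the whole, then the whole is rich. Otherwise the induction hypothesis applies to one of the runs.
\end{proof}

Fix an instance $P$ over an idempotent $\sdj$ variety $\V$. The connected components of its shape can be solved separately. We therefore assume that any two variables are joined by a pattern and that there is at least one constraint. Call an instance of the same shape \emph{admissible} if each of its finite subinstances has a homomorphism to $P$. The next lemma takes the place of the reductions of the domains in the finite theory. It makes progress in the set of supports, which is finite however large the domains are.

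\begin{lemma}\label{l:step}
Let $U$ be a support, and let $\T$ be a set of supports that includes every support properly containing $U$. Suppose that $M$ is admissible, $D$-Prague, and $W$-linked for all $W\in\T$. Then there is an admissible $(6D+1)$-Prague instance $M'$ that is $W$-linked for all $W\in\T\cup\{U\}$.
\end{lemma}

\begin{proof}
For a pattern $p$ of length $n$, a \emph{$p$-path} consists of distinct values $\beta_0,\dots,\beta_n$ and one tuple for each step. If the $k$th step is $(c,i,j)$, its tuple belongs to the relation of $c$, has $\beta_{k-1}$ in position $i$ and $\beta_k$ in position $j$, and has fresh distinct values in the other positions.

Fix a variable $v_0\in V(U)$. We build a chain $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ of finite instances, in which some values of $v_0$ are \emph{marked}. The instance $\Gamma_0$ is a single unmarked value. Each $\Gamma_{n+1}$ arises from $\Gamma_n$ by one of the following operations.
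\begin{itemize}
\item[(a)] Add a tuple with one old entry, the other entries being fresh and distinct.
\item[(b)] Take a support $W$ and old values $\beta,\beta'$ of variables in $V(W)$, such that $W\in\T$ or $\beta,\beta'$ are $W$-connected in $\Gamma_n$. For a $(W,3D)$-rich pattern $p$ between their variables, add a fresh $p$-path and identify its ends with $\beta$ and $\beta'$.
\item[(c)] Take an old value $\beta$ of a variable in $V(U)$ that is not $U$-connected in $\Gamma_n$ to a marked value. For a pattern $p$ with support $U$ from that variable to $v_0$, add a fresh $p$-path, identify its first value with $\beta$, and mark its last value.
\end{itemize}
There are countably many choices at each stage. We can thus arrange that every operation of type (a) or (b) that becomes available is eventually performed, and that every value of a variable in $V(U)$ eventually becomes $U$-connected to a marked value. The union $\Gamma$ of the chain is then $3D$-Prague and $W$-linked for all $W\in\T$.

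Let $M'$ be obtained from $\Gamma$ by identifying all marked values. It is subdirect and $W$-linked for all $W\in\T\cup\{U\}$. Let $\alpha,\beta$ be values of $\Gamma$ whose images are $W$-connected in $M'$, and let $p$ be a $(W,6D+1)$-rich pattern between their variables. If $\alpha$ and $\beta$ are $W$-connected in $\Gamma$, then $p$ joins them there. Otherwise $v_0\in V(W)$, and each of $\alpha,\beta$ is $W$-connected in $\Gamma$ to a marked value. Cut $p$ at a visit to $v_0$ in its middle piece. Both halves are $(W,3D)$-rich, so they join $\alpha$ and $\beta$ to marked values. Hence $M'$ is $(6D+1)$-Prague. It remains to prove that $M'$ is admissible.

\smallskip\noindent\emph{Claim 1.} Every homomorphism $\Gamma_n\to M$ extends to $\Gamma_{n+1}$.

For (a) and (c) this holds because $M$ is subdirect. In (b), the images of $\beta$ and $\beta'$ are $W$-connected in $M$, and $M$ is $D$-Prague.

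\smallskip\noindent\emph{Claim 2.} For any values $\alpha,\alpha'$ of $\Gamma_n$ there is a possibly empty pattern $r$ such that $(\alpha,\alpha')\in(\Gamma_n)_r$ and every pair in $M_r$ equals $(h(\alpha),h(\alpha'))$ for some homomorphism $h:\Gamma_n\to M$.

This property holds for $\Gamma_0$. Since $M_r$ is subdirect, it implies that the image of any single value can be prescribed freely. We check that each operation preserves it.

Consider (a), with old entry $\beta$. If $\alpha$ and $\alpha'$ are old, keep their pattern. If just one is new, say $\alpha$, use the step from $\alpha$ to $\beta$ followed by the pattern for $\beta,\alpha'$. If both are new, use the step between them, or the empty pattern if they coincide. In this last case we first choose the image of the new tuple, and then extend the image of $\beta$ to the old instance. So (a) preserves the property, and so does (c), which is a sequence of operations of type (a).

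For (b), cut the new path into three segments with $(W,D)$-rich patterns. To \emph{delete} a segment is to remove its tuples and all their entries except the two ends of the segment. One of the three segments can be deleted without removing $\alpha$ or $\alpha'$. What remains is obtained from $\Gamma_n$ by operations of type (a), so it has a suitable pattern $r$. Any homomorphism from it to $M$ sends the ends of the deleted segment to $W$-connected values, and therefore extends over that segment. The same $r$ thus works for $\Gamma_{n+1}$, and Claim 2 is proved.

\smallskip
Now let $\alpha_1,\dots,\alpha_m$ be the marked values of some $\Gamma_n$ with $m\geq1$, in the order of marking, and put
\[
H=\{(h(\alpha_1),\dots,h(\alpha_m)) : h\text{ is a homomorphism }\Gamma_n\to M\}\subseteq M_{v_0}^m .
\]
We show that $H$ is mixing. It is subdirect by Claim 2. Let $i<j$, and suppose that $\alpha_j$ was created by attaching a $p$-path to the value $\beta$ of $\Gamma_l$. Let $r$ be the pattern given by Claim 2 for $\alpha_i,\beta$ in $\Gamma_l$. By Claims 1 and 2, $\pr_{ij}H\supseteq M_{rp}$. The values $\alpha_i$ and $\beta$ are not $U$-connected in $\Gamma_l$, so $r$ has a step outside $U$. As $p$ has support $U$, the support of $rp$ properly contains $U$. The reverse pattern serves for $\pr_{ji}H$.

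Take $L$ from Lemma \ref{l:rich}. A product of $L$ binary projections of $H$ contains $M_q$ for a pattern $q$ that has a $(W,D)$-rich segment with $W\supsetneq U$. Then $W\in\T$, so this segment gives the full relation in $M$. The rest of $q$ gives subdirect relations, and hence $M_q=M_{v_0}^2$. So $H$ is mixing.

Apply Lemma \ref{l:term} to $H$. It gives a term $t$ and tuples of $H$, which come from homomorphisms $h_1,\dots,h_k:\Gamma_n\to M$. Their images lie in a finite subinstance of $M$, which has a homomorphism $\varphi$ to $P$. Then $t(\varphi h_1,\dots,\varphi h_k)$ is a homomorphism $\Gamma_n\to P$ that is constant on the marked values. It factors through the image of $\Gamma_n$ in $M'$. Every finite subinstance of $M'$ lies in such an image, so $M'$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:prague}]
Start with the given $M$ and $\T=\emptyset$, and apply Lemma \ref{l:step} to all supports in order of decreasing size. We obtain an admissible instance, again called $M$, that is $D'$-Prague for some $D'$ and $W$-linked for every $W$. By Lemma \ref{l:rich} there is an $L$ such that $M_p$ is full for every pattern $p$ of length $L$.

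Let $Y=\prod_vM_v$. Define a relation $H$ on $Y$, with one coordinate for each pair $(c,i)$ of a constraint and a position in its scope. A tuple $(f_{c,i})$ belongs to $H$ if
\[
(f_{c,1}(v_1),\dots,f_{c,m}(v_m))\in M_c
\]
for every constraint $c$, where $(v_1,\dots,v_m)$ is the scope of $c$. This relation is subdirect. A binary projection involving two different constraints is full. Any other binary projection corresponds to a step $(c,i,j)$, and consists of the pairs $(f,f')$ with $(f(v_i),f'(v_j))\in\pr_{ij}M_c$. The product of two of the latter is full if the second step does not start where the first ends. So a product of $L$ binary projections is either full for one of these reasons, or it follows a pattern of length $L$ and is again full. Thus $H$ is mixing.

Take $t$ and $h_1,\dots,h_k\in H$ from Lemma \ref{l:term}. The $h_j$ involve finitely many values and tuples of $M$. Let $\varphi$ be a homomorphism from this finite subinstance to $P$, and put
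\[
s(v)=t\bigl(\varphi(h_1(c,i)(v)),\dots,\varphi(h_k(c,i)(v))\bigr).
\]
By the identities of Lemma \ref{l:term}, $s(v)$ does not depend on $(c,i)$. Given a constraint $c$, compute $s(v_i)$ using the coordinate $(c,i)$. This exhibits $(s(v_1),\dots,s(v_m))$ as the result of applying $t$ to $k$ tuples of $P_c$. So $s$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Lemma \ref{l:steer} and Theorem \ref{t:prague} show that (1) implies (2), and (2) clearly implies (3).

Suppose that $\V$ is not $\sdj$. By Fact \ref{f:KK}(3), every finite set of identities of $\V$ can be realized by semilattice terms or by module terms over a nonzero ring. In both cases the operations are interpreted as linear combinations, with coefficients in the two-element Boolean semiring or in a nonzero ring, and the identities become equations between the coefficients. By compactness, all identities of $\V$ can be realized at once in one of these two ways. So $\V$ contains a reduct of $(\mathbb Z,\max)$, or an idempotent reduct of a nonzero ring $K$ regarded as a module over itself.

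Let $k\geq3$. In the first case impose the two constraints
\[
\max(x_0,\dots,x_k)<\max(y_0,\dots,y_k),\qquad \max(x_0,\dots,x_k)>\max(y_0,\dots,y_k).
\]
In the second case impose
\[
x_0+\dots+x_k=0,\qquad x_0+\dots+x_k=1.
\]
These relations are subuniverses, and all their projections onto $k$ coordinates are full. In either case we have a $(k,k)$-minimal instance over $\V$ which has finite diameter, with $d=2$, and has no solution. So (3) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:perm}]
By Fact \ref{f:KK}, $\V$ is $\sdm$ if and only if it is $\sdj$. By Theorem \ref{t:main} it is enough to show that every $(2,3)$-minimal instance $P$ over $\V$ has finite diameter.

Let $X$ be a set of at least two variables and let $u\in X$. Let $q$ be a pattern of length $|X|$ from $u$ to $u$ that visits all of $X$. By Lemma \ref{l:steer}, the subuniverse $Q=P_q$ of $P_u^2$ is reflexive, and any two values of $u$ that are connected in $P[X]$ are related by some relational power of $Q$. In an $n$-permutable variety, the $(n-1)$st relational power of a reflexive compatible relation is transitive \cite{HaMi}. Every value in $P[X]$ is equal or adjacent to a value of $u$. So the components of $P[X]$ have diameter at most $(n-1)|X|+2$.
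\end{proof}

\begin{proof}[Proof of Corollary \ref{c:width}]
A $(2,k)$-strategy from $\aest$ to $\best$ is a $(2,3)$-minimal instance. Its variables are the elements of $\aest$, and it has one constraint for each nonempty set of at most $k$ variables. It is a subinstance of the instance $P$ formed by all partial homomorphisms on these sets. The instance $P$ is over $\V$, and its solutions are the homomorphisms $\aest\to\best$. By Lemma \ref{l:steer} and Theorem \ref{t:prague}, we only need a strategy of finite diameter. This proves (2).

For (1), take the union of all $(2,k)$-strategies. It is a strategy, and it is invariant under all polymorphisms of $\best$. If $\V$ is $n$-permutable, it has finite diameter by the previous proof. If $\best$ is $\omega$-categorical, then for fixed $X$, $u$ and $v$ the distance between a value of $u$ and a value of $v$ depends only on the orbit of the pair under the automorphism group of $\best$. There are finitely many such orbits, so the finite distances are bounded.
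\end{proof}

\begin{proof}[Proof of Corollary \ref{c:wnu}]
To find the terms we may pass to idempotent reducts. Let $M$ have one variable, with values $x$ and $y$. For $3\leq n\leq N$ give it an $n$-ary constraint consisting of the tuples with exactly one entry $y$. Every step gives the relation $\{x,y\}^2\setminus\{(y,y)\}$, whose relational square is full. So $M$ is $2$-Prague. Let $P$ be the instance generated by $M$ over the free algebra on $x,y$. By Theorem \ref{t:prague} it has a solution $g(x,y)$. For $w_n$ take a term that produces the $n$-tuple $(g,\dots,g)$ from the $n$ generators of the $n$-ary relation.

Conversely, suppose that such terms $g,w_3,w_4$ exist in the modules over a ring, and let $\lambda$ be the coefficient of $y$ in $g$. Then $3\lambda=1=4\lambda$, so the ring is trivial. By Fact \ref{f:KK}, a variety with these terms is $\sdm$, and it is $\sdj$ if it also satisfies a nontrivial congruence identity. The last assertion follows because distributive lattices are modular and join-semidistributive, while modular meet-semidistributive lattices are distributive.
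\end{proof}

\end{document}
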